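# A Leave-One-Cluster-Out Proof of Asymptotic Normality and Efficiency for Spline Estimation in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Huang, Zhang & Zhou (2007) studied spline-based generalized estimating equations (GEE) in the marginal partially linear model for clustered data. Their main theorem, for the identity link and bounded cluster sizes, states that the estimate of the parametric part is asymptotically normal, and efficient when the working covariance is correct. We give a short, self-contained proof. One inequality, obtained by deleting one cluster at a time, replaces the comparison of empirical and theoretical norms and all use of spline theory. We retain their design, positive information and approximation conditions, but allow any linear space of dimension $K_n=o(n)$ in place of a spline space with $K_n^2\log n=o(n)$. We also show that a Lindeberg condition is necessary and sufficient for the normal limit. The original proof invokes such a condition, although the original assumptions do not imply it.

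*Key words:* clustered data, generalized estimating equations, leave-one-out, leverage, partially linear models, semiparametric efficiency, splines.

*Running Heading:* A Leave-One-Cluster-Out Proof

## 1 Introduction

Efficient estimation in partially linear models for longitudinal or clustered data requires a method that makes use of the within-cluster correlation. Lin & Carroll (2001) found that ordinary kernel smoothing can fail to do so. Efficient procedures were then built from iterated kernels by Wang *et al.* (2005), from piecewise polynomials by Chen & Jin (2006), and from splines by Huang, Zhang & Zhou (2007), henceforth HZZ. The HZZ estimator inserts a spline expansion into the GEE of Liang & Zeger (1986). Their main result (Theorem 2 with Corollary 1) is that it is asymptotically normal under a general working covariance and attains the information bound under the correct one. Clusters need not be identically distributed, and the working covariance may depend on all the covariates.

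The proof of HZZ rests on three lemmas. These compare the empirical, theoretical and Lebesgue norms and inner products uniformly over a growing spline space, and draw on Huang (1998) and Huang *et al.* (2004). The proof also uses a sup-norm inequality for splines, a separate consistency theorem for an empirical projection, and a comparison of the empirical and theoretical projections of the approximation error. Cheng *et al.* (2016) follow the same plan for semivarying coefficient models. Cheng *et al.* (2014) treat additive models with a general link by empirical process methods.

A shorter route is known for unweighted regression with iid observations (Donald & Newey, 1994; see also Cattaneo *et al.*, 2018). There the part of the parametric covariate that is not explained by the nonparametric covariate has conditional mean zero. The expected squared length of its projection onto $K_n$ basis functions is therefore controlled by the trace of a projection matrix, and is $O(K_n)$. This argument is not available in the setting of HZZ, where the unexplained part satisfies only an orthogonality relation summed over all observations of all clusters.

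The purpose of this paper is to show that the summed relation is enough for the same $O(K_n)$ bound (Lemma A.1). The theorem then follows from a four-term expansion, as in the iid case. No concentration inequality, eigenvalue bound for the spline Gram matrix or property of B-splines is needed. The whole proof occupies Appendices A.1 and A.2, and the only theorem that it cites is the Lindeberg–Feller theorem.

The tools behind Lemma A.1 come from learning theory. Forster & Warmuth (2002) combined deletion of observations with leverages, and Mourtada *et al.* (2021, Theorem 1) applied this idea to truncated least squares. Comparison with an independent copy of an observation is the stability argument of Bousquet & Elisseeff (2002), used with a trace bound by Koren & Levy (2015) and Gonen & Shalev-Shwartz (2018). Those results concern prediction risk for iid samples. Our contribution is a bound on the fitted sum of squares for non-identically distributed clusters, together with its use in place of norm equivalence.

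Sections 2 and 3 describe the model and the estimator. Section 4 contains the results, and Section 5 comments on their scope. Proofs are collected in the Appendix.

## 2 The Model

There are $n$ independent clusters, of sizes $1\le m_i\le m$ with $m$ fixed. Observation $j$ of cluster $i$ consists of a response $Y_{ij}$, a $p$-vector $X_{ij}$ and a scalar $T_{ij}$. Collect these in the $m_i$-vectors $Y_i$ and $T_i$ and the $m_i\times p$ matrix $X_i$. Functions of a scalar act on vectors coordinatewise. As in the asymptotic theory of HZZ, the link is the identity:

$$Y_i=X_i\beta_0+\theta_0(T_i)+e_i,\qquad E(e_i\mid X_i,T_i)=0. \tag{1}$$

The true covariance is $\Sigma_i=\mathrm{var}(e_i\mid X_i,T_i)$, and the working covariance is $V_i=V_i(X_i,T_i)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbb I$ for an identity matrix. The relation $a\lesssim b$ means that $a\le Cb$ with $C$ nonrandom and independent of $i$ and $n$.

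## 3 The Estimation Method

Let $\mathbb G_n$ be a linear space of measurable functions with basis $B=(B_1,\dots,B_{K_n})^t$. In HZZ it is a spline space. Let $Z_i$ have rows $B^t(T_{ij})$. The estimator $\widehat\beta_V$ is the $\beta$-component of a minimizer of

$$\sum_i(Y_i-X_i\beta-Z_i\gamma)^tV_i^{-1}(Y_i-X_i\beta-Z_i\gamma).$$

Boldface indicates that the clusters have been standardized and stacked. Thus $\mathbf X$ has blocks $V_i^{-1/2}X_i$, and similarly for $\mathbf Y$, $\mathbf Z$ and $\mathbf e$. Given all the covariates, $\mathbf e$ has mean zero and covariance $\Omega=\mathrm{diag}(V_i^{-1/2}\Sigma_iV_i^{-1/2})$.

Let $P$ be the orthogonal projection onto the column space of $\mathbf Z$, and put $M=\mathbb I-P$ and $H=\mathbf X^tM\mathbf X$. Minimizing first over $\gamma$ shows that the estimator and its conditional covariance matrix are

$$\widehat\beta_V=H^{-1}\mathbf X^tM\mathbf Y,\qquad R(\widehat\beta_V)=H^{-1}\mathbf X^tM\Omega M\mathbf XH^{-1}. \tag{2}$$

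These are formulas (10) and (12) of HZZ. We do not require $\mathbf Z$ to have full rank. The event that $H$ is singular will be shown to have probability tending to zero, and the definitions on that event are immaterial.

## 4 Asymptotic Results

### 4.1 Assumptions for the Asymptotic Results

All bounds below are uniform in $i$, $j$ and $n$.

**(C1)** The $T_{ij}$ have a common bounded support $\mathcal T$, on which their densities are bounded away from zero, and each pair $(T_{ij},T_{ij'})$, $j\ne j'$, has a bounded density. Alternatively, $T$ is a cluster-level covariate: $T_{i1}=\dots=T_{im_i}$ for every $i$.

**(C2)** The $X_{ij}$ are bounded.

**(C3)** The eigenvalues of $\Sigma_i$ lie in a compact subset of $(0,\infty)$.

**(C4)** The same holds for $V_i$.

Let $\nu$ be the sum of the laws of all the $T_{ij}$, divided by $n$. Let $X_{i\cdot k}$ be column $k$ of $X_i$, and let $\varphi_k^*$ minimize

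$$\sum_iE\big[\{X_{i\cdot k}-\varphi(T_i)\}^tV_i^{-1}\{X_{i\cdot k}-\varphi(T_i)\}\big]$$

over $\varphi\in L_2(\nu)$. By (C2) and (C4), this is a projection onto a closed subspace of a Hilbert space, so the minimizer exists and is unique. It may depend on $n$. Let $U_i$ have columns $X_{i\cdot k}-\varphi_k^*(T_i)$, $k=1,\dots,p$. The normal equations give

$$\sum_iE\{U_i^tV_i^{-1}h(T_i)\}=0\quad\text{for every bounded measurable }h. \tag{3}$$

**(C5)** The limit $I_V=\lim_n n^{-1}\sum_iE(U_i^tV_i^{-1}U_i)$ exists and is positive definite.

Let $\rho_n$ be the largest of the sup-norm distances from $\theta_0,\varphi_1^*,\dots,\varphi_p^*$ to $\mathbb G_n$.

**(C6)** (i) $K_n/n\to0$, (ii) $n\rho_n^4\to0$, (iii) $K_n\rho_n^2\to0$.

Each condition follows from the one with the same number in HZZ, and the alternative in (C1) covers their (C1)$'$. We have dropped their knot condition and the eigenvalue part of their (C2). Our (C6)(i) replaces their $K_n^2\log n/n\to0$.

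### 4.2 Estimation of the Parametric Part

Put $\xi_i=U_i^tV_i^{-1}e_i$ and $\widehat I_n=H/n$. The Lindeberg condition for the $\xi_i$ is

$$\frac1n\sum_iE\{|\xi_i|^21(|\xi_i|>\epsilon\sqrt n)\}\to0\quad\text{for every }\epsilon>0. \tag{L}$$

**Theorem 1.** *Under (C1)–(C6), $\widehat I_n\to I_V$ in probability and*

$$\sqrt n(\widehat\beta_V-\beta_0)=I_V^{-1}\frac1{\sqrt n}\sum_i\xi_i+o_P(1). \tag{4}$$

*Moreover,*

$$\{R(\widehat\beta_V)\}^{-1/2}(\widehat\beta_V-\beta_0)\to\mathrm{Normal}(0,\mathbb I) \tag{5}$$

*in distribution if and only if (L) holds.*

*Remark 1.* Conclusion (5) is Theorem 2 of HZZ. Their proof appeals to the Lindeberg condition, but no such condition appears among their assumptions. Because (L) is necessary, Theorem 1 covers every case in which their assumptions and conclusion hold. By Lemma A.2, $|\xi_i|\lesssim|e_i|$, so (L) holds whenever the $|e_i|^2$ are uniformly integrable. In particular, it is automatic for iid clusters, and it follows from a uniformly bounded error moment of any order above two.

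Condition (L) cannot be omitted. Take $p=m_i=V_i=1$ and $\theta_0=0$. Let $T_i$ be uniform on $[0,1]$ and $X_i$ a symmetric random sign. Let $e_i=\pm i$ with probability $1/(2i^2)$ each and $e_i=0$ otherwise, all variables being independent. Then $\Sigma_i=I_V=1$, $\varphi_1^*=0$ and $\rho_n=0$, so the assumptions of HZZ hold for any spline spaces satisfying their knot and growth conditions. By the Borel–Cantelli lemma, almost surely only finitely many $e_i$ are nonzero. By (4), the left side of (5) therefore tends to zero in probability.

The next result covers estimated working covariances, as in Remark 1 of HZZ.

**Proposition 1.** *Let (C1)–(C6) hold for $V_i=V_i(\tau^*)$, where $\tau$ is a finite-dimensional parameter. Suppose that the entries of $V_i^{-1}(\tau)$ have uniformly bounded first and second derivatives near $\tau^*$, and that $\widehat\tau-\tau^*=O_P(n^{-1/2})$. Then (4) still holds when (2) is computed with $V_i(\widehat\tau)$, and so does (5) under (L).*

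### 4.3 Achieving the Semiparametric Efficiency Bound

When $V_i=\Sigma_i$, the matrix $I_\Sigma$ is the limit of the efficient information in equation (16) of HZZ. Either matrix may be used in the following statement, which is their Corollary 1.

**Corollary 1.** *If $V_i=\Sigma_i$ and (C1)–(C6) and (L) hold, then*

$$(nI_\Sigma)^{1/2}(\widehat\beta_\Sigma-\beta_0)\to\mathrm{Normal}(0,\mathbb I),$$

*and $\widehat I_n$ is consistent for $I_\Sigma$.*

HZZ identify the information bound by calculating tangent spaces. To avoid relying on that calculation, we give a direct local asymptotic version of the bound. Write $\varphi^*=(\varphi_1^*,\dots,\varphi_p^*)^t$.

**Proposition 2.** *Assume the conditions of Corollary 1. For each $b\in\mathbb R^p$ and all large $n$, there is a law $Q_{n,b}$ satisfying model (1) with parameters $\beta_0+b/\sqrt n$ and $\theta_0-b^t\varphi^*/\sqrt n$, with the original covariate distribution and bounded conditional variances. The law $Q_{n,0}$ is the true one, and the following holds.*

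*If an estimator $\widetilde\beta$ is regular along these laws, meaning that $\sqrt n(\widetilde\beta-\beta_0)-b$ has a limit law $\mathcal L$ under $Q_{n,b}$ that does not depend on $b$, then $\mathcal L$ is the convolution of $\mathrm{Normal}(0,I_\Sigma^{-1})$ with some distribution. The estimator $\widehat\beta_\Sigma$ is regular in this sense, with $\mathcal L=\mathrm{Normal}(0,I_\Sigma^{-1})$.*

### 4.4 Discussion

*Choice of $K_n$.* Suppose that $\rho_n\lesssim K_n^{-\alpha}$ with $\alpha>1/2$, as under the smoothness condition (C6)$'$ of HZZ. Then (C6) holds whenever $n^{1/(4\alpha)}\ll K_n\ll n$. The upper end of their range is $(n/\log n)^{1/2}$.

*Comparison with norm equivalence.* The standard way to control $P\mathbf U$ has three steps: bound the normalized basis functions, show that the sample Gram matrix is close to its expectation, and bound the variance of $\mathbf Z^t\mathbf U$. The second step can be done with second moments alone, as in Newey (1997). For splines, that version still needs the stability of the B-spline basis, a condition on the knots and $K_n^2/n\to0$. Lemma A.1 replaces all three steps and applies even when the Gram matrix is singular.

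*Estimation of $\varphi_k^*$.* The columns of the matrix $\Delta$ in (A.6) are the standardized differences between $\varphi_k^*$ and its least squares estimate at the design points. Hence (A.6) also proves Theorem 4 of HZZ, with the rate $O_P(K_n/n+\rho_n^2)$ for the squared empirical error.

## 5 Concluding Remarks

The approximating space enters the proof only through its dimension and its approximation error. Condition (C1) is used only to bound the $\varphi_k^*$, and it can be discarded when these functions are known to be uniformly bounded.

Our results concern the parametric part under the identity link. We do not revisit the results of HZZ on the estimate of $\theta_0$ or their efficient score for other links. Truncation does not preserve additivity, so the argument does not extend as it stands to the additive models of Cheng *et al.* (2014).

## References

Bahadur, R. R. & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115–1122.

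Bickel, P. J., Klaassen, C. A. J., Ritov, Y. & Wellner, J. A. (1993). *Efficient and adaptive estimation for semiparametric models.* Johns Hopkins University Press, Baltimore.

Bousquet, O. & Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**, 499–526.

Cattaneo, M. D., Jansson, M. & Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34**, 277–301.

Chen, K. & Jin, Z. (2006). Partial linear regression models for clustered data. *J. Amer. Statist. Assoc.* **101**, 195–204.

Cheng, G., Zhou, L. & Huang, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20**, 141–163.

Cheng, M.-Y., Honda, T. & Li, J. (2016). Efficient estimation in semivarying coefficient models for longitudinal/clustered data. *Ann. Statist.* **44**, 1988–2017.

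Donald, S. G. & Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**, 30–40.

Forster, J. & Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64**, 76–102.

Gonen, A. & Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *J. Mach. Learn. Res.* **18**. arXiv:1601.04011.

Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26**, 242–272.

Huang, J. Z., Wu, C. O. & Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. *Statist. Sinica* **14**, 763–788.

Huang, J. Z., Zhang, L. & Zhou, L. (2007). Efficient estimation in marginal partially linear models for longitudinal/clustered data using splines. *Scand. J. Statist.* **34**, 451–477.

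Kallenberg, O. (2002). *Foundations of modern probability*, 2nd Ed. Springer, New York.

Koren, T. & Levy, K. Y. (2015). Fast rates for exp-concave empirical risk minimization. *Adv. Neural Inf. Process. Syst.* **28**.

Liang, K.-Y. & Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

Lin, X. & Carroll, R. J. (2001). Semiparametric regression for clustered data using generalized estimating equations. *J. Amer. Statist. Assoc.* **96**, 1045–1056.

Mourtada, J., Vaškevičius, T. & Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Math. Stat. Learn.* **4**, 253–292.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* **79**, 147–168.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak convergence and empirical processes.* Springer, New York.

Wang, N., Carroll, R. J. & Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Amer. Statist. Assoc.* **100**, 147–157.

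## Appendix

### A.1 Two Lemmas

The first lemma bounds the fitted sum of squares when a bounded response, orthogonal to every function of $T$, is regressed on $K_n$ such functions.

**Lemma A.1.** *Let the pairs $(w_i,T_i)$ be independent, with $w_i\in[-1,1]^{m_i}$. Suppose that $\sum_iE\{w_i^th(T_i)\}=0$ for every bounded measurable $h$. Then, with a constant depending only on $m$,*

$$E\sup_\gamma\sum_i\big(2w_i^tZ_i\gamma-|Z_i\gamma|^2\big)\lesssim K_n.$$

*Proof.* To make the matrices below invertible, subtract $\lambda|\gamma|^2$ from the sum, where $\lambda>0$. Let $D$ be the resulting maximum and $\widehat\gamma$ the maximizer. By monotone convergence as $\lambda\downarrow0$, it suffices to bound $ED$ uniformly in $\lambda$.

With $A=\lambda\mathbb I+\sum_iZ_i^tZ_i$, we have $A\widehat\gamma=\sum_iZ_i^tw_i$ and

$$\sum_i|Z_i\widehat\gamma|^2\le\widehat\gamma^tA\widehat\gamma=D\le nm.$$

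Define $A_{-i}$ and $\widehat\gamma_{-i}$ in the same way with cluster $i$ deleted. Subtracting the two sets of normal equations gives

$$\widehat\gamma-\widehat\gamma_{-i}=A_{-i}^{-1}Z_i^t(w_i-Z_i\widehat\gamma). \tag{A.1}$$

Let $[z]$ denote $z$ truncated to $[-1,1]$. Since $2|z-[z]|\le z^2$, we have $2wz-z^2\le2w[z]$ for $|w|\le1$. Hence $D\le2\sum_iw_i^t[Z_i\widehat\gamma]$.

Let $(w_i',T_i',Z_i')_{i\le n}$ be an independent copy of the sample. Condition on the original sample and apply the hypothesis to the copy with $h=[B^t\widehat\gamma]$. This gives $\sum_iE(w_i'^t[Z_i'\widehat\gamma])=0$, so

$$ED\le2\sum_iE\big(w_i^t[Z_i\widehat\gamma]-w_i'^t[Z_i'\widehat\gamma]\big). \tag{A.2}$$

The $i$th expectation becomes zero if $\widehat\gamma$ is replaced by $\widehat\gamma_{-i}$, because cluster $i$ and its copy have the same law and are independent of $\widehat\gamma_{-i}$. To bound the cost of this replacement, put

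$$a_i=\|Z_iA_{-i}^{-1}Z_i^t\|,\qquad a_i'=\|Z_i'A_{-i}^{-1}Z_i'^t\|,\qquad \ell_i=\min(1,a_i+a_i').$$

Note that $\|Z_i'A_{-i}^{-1}Z_i^t\|\le(a_ia_i')^{1/2}$. By (A.1), the replacement therefore moves both $Z_i\widehat\gamma$ and $Z_i'\widehat\gamma$ by at most $(a_i+a_i')(\sqrt m+|Z_i\widehat\gamma|)$. Truncation is bounded and 1-Lipschitz, so (A.2) yields

$$ED\lesssim\sum_iE\{\ell_i(1+|Z_i\widehat\gamma|)\}. \tag{A.3}$$

It remains to sum the leverages. With $L_i=Z_iA_{-i}^{-1}Z_i^t$, the identity $A_{-i}^{-1}-A^{-1}=A_{-i}^{-1}Z_i^tZ_iA^{-1}$ gives $Z_iA^{-1}Z_i^t=(\mathbb I+L_i)^{-1}L_i$. Thus

$$\sum_i\min(1,a_i)\le2\sum_i\frac{a_i}{1+a_i}\le2\sum_i\mathrm{tr}(Z_iA^{-1}Z_i^t)=2\,\mathrm{tr}(\mathbb I-\lambda A^{-1})\le2K_n. \tag{A.4}$$

Since $a_i'$ has the same law as $a_i$, it follows that $\sum_iE\ell_i^2\le\sum_iE\ell_i\le4K_n$. The Cauchy–Schwarz inequality in (A.3) now gives $ED\lesssim K_n+(K_n\,ED)^{1/2}$. As $ED$ is finite, $ED\lesssim K_n$. ∎

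The second lemma is a routine consequence of the normal equations. Boundedness of these projections is also treated in the supplement to Cheng *et al.* (2014).

**Lemma A.2.** *Under (C1), (C2) and (C4), $|U_i|\lesssim1$ almost surely.*

*Proof.* Write $\varphi=\varphi_k^*$, let $S=\{t\in\mathcal T:|\varphi(t)|>a\}$ with $a>0$, and take $h=\mathrm{sign}(\varphi)1_S$ in (3). Then

$$\frac1n\sum_iE\{h(T_i)^tV_i^{-1}\varphi(T_i)\}=\frac1n\sum_iE\{h(T_i)^tV_i^{-1}X_{i\cdot k}\}\lesssim\nu(S). \tag{A.5}$$

For a cluster-level covariate, (C4) shows that the left side is at least a constant times $a\nu(S)$.

In the other case of (C1), the diagonal entries of $V_i^{-1}$ contribute at least a constant times $a\nu(S)$. Because the pair densities are bounded, the off-diagonal entries contribute, in absolute value, at most a constant times $\int_Sdt\int_{\mathcal T}|\varphi(s)|\,ds$. This product is $\lesssim\nu(S)$. Indeed, Lebesgue measure on $\mathcal T$ is $\lesssim\nu$, and $\int\varphi^2d\nu\lesssim1$ since $\varphi$ is the projection of a bounded covariate.

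In both cases $a\nu(S)\lesssim\nu(S)$. Hence $\nu(S)=0$ once $a$ exceeds a constant independent of $n$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Subtract from $\theta_0$ and from each $\varphi_k^*$ a best uniform approximation in $\mathbb G_n$. Call the remainders $\delta$ and $\eta_k$; they are bounded by $\rho_n$. Let $\boldsymbol\delta$ and the $p$-column matrix $\boldsymbol\eta$ contain their standardized values at the design points.

For a column $\mathbf u$ of $\mathbf U$, with blocks $V_i^{-1/2}u_i$, Condition (C4) gives a constant $c>0$ such that

$$|P\mathbf u|^2=\sup_\gamma\big(2\mathbf u^t\mathbf Z\gamma-|\mathbf Z\gamma|^2\big)\le\sup_\gamma\sum_i\big\{2(V_i^{-1}u_i)^tZ_i\gamma-c|Z_i\gamma|^2\big\}.$$

By Lemma A.2 and (3), a fixed multiple of $V_i^{-1}u_i$ satisfies the hypotheses of Lemma A.1. Rescaling $\gamma$, we obtain $E|P\mathbf U|^2\lesssim K_n$. Since $M\mathbf Z=0$,

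$$M\mathbf X=\mathbf U+\Delta,\qquad\Delta=M\boldsymbol\eta-P\mathbf U,\qquad E|\Delta|^2\lesssim K_n+n\rho_n^2=o(n). \tag{A.6}$$

Consequently,

$$\mathbf X^tM(\mathbf Y-\mathbf X\beta_0)=(\mathbf U+\Delta)^t(\mathbf e+\boldsymbol\delta)=\sum_i\xi_i+\Delta^t\mathbf e+\mathbf U^t\boldsymbol\delta+\Delta^t\boldsymbol\delta.$$

The last three terms satisfy

$$E|\Delta^t\mathbf e|^2\lesssim E|\Delta|^2,\qquad E|\mathbf U^t\boldsymbol\delta|^2\lesssim n\rho_n^2,\qquad E|\Delta^t\boldsymbol\delta|^2\lesssim n\rho_n^2\,E|\Delta|^2.$$

The first bound holds because $\Delta$ is a function of the covariates and $\|\Omega\|\lesssim1$. The second holds because $\mathbf U^t\boldsymbol\delta$ is a sum of $n$ independent terms of size $O(\rho_n)$, and the sum has mean zero by (3). The third is the Cauchy–Schwarz inequality. By (A.6) and (C6), all three bounds are $o(n)$. Therefore

$$\mathbf X^tM(\mathbf Y-\mathbf X\beta_0)=\sum_i\xi_i+o_P(\sqrt n). \tag{A.7}$$

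Next, (A.6) and $|\mathbf U|^2\lesssim n$ give

$$H=\mathbf U^t\mathbf U+o_P(n),\qquad\mathbf X^tM\Omega M\mathbf X=\mathbf U^t\Omega\mathbf U+o_P(n).$$

Each leading term is a sum of $n$ independent bounded matrices, so it differs from its mean by $O_P(\sqrt n)$. Hence $\widehat I_n\to I_V$ in probability. Since $\sum_i\xi_i=O_P(\sqrt n)$, (4) follows from (2) and (A.7).

Also $E(\mathbf U^t\Omega\mathbf U)=\sum_iE(\xi_i\xi_i^t)$, so

$$nR(\widehat\beta_V)=\Gamma_n+o_P(1),\qquad\Gamma_n=I_V^{-1}\Big\{\frac1n\sum_iE(\xi_i\xi_i^t)\Big\}I_V^{-1}.$$

By (C3)–(C5), the eigenvalues of $\Gamma_n$ are eventually bounded away from zero and infinity. The left side of (5) thus equals $\sum_i\zeta_i+o_P(1)$, where $\zeta_i=n^{-1/2}\Gamma_n^{-1/2}I_V^{-1}\xi_i$.

The $\zeta_i$ are independent and centered, their covariances sum to $\mathbb I$, and $\max_iE|\zeta_i|^2\to0$. For such an array, the Lindeberg–Feller theorem states that $\sum_i\zeta_i\to\mathrm{Normal}(0,\mathbb I)$ if and only if $\sum_iE\{|\zeta_i|^21(|\zeta_i|>\epsilon)\}\to0$ for every $\epsilon>0$. (Apply Theorem 5.12 of Kallenberg, 2002, to linear combinations for sufficiency and to coordinates for necessity.) Since $|\zeta_i|$ and $|\xi_i|/\sqrt n$ are within constant factors of each other, this condition is (L). Theorem 1 is proved.

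If $V_i=\Sigma_i$, then $\Omega=\mathbb I$ and $R(\widehat\beta_\Sigma)=(n\widehat I_n)^{-1}$. Corollary 1 follows. ∎

### A.3 Proof of Proposition 1

Keep the standardization by $V_i=V_i(\tau^*)$. The estimated weight matrix is then $\mathbb I+F$, where Taylor's theorem gives, in operator norm,

$$F=\sum_l(\widehat\tau_l-\tau_l^*)F_l+O_P(n^{-1})=O_P(n^{-1/2}).$$

Here the $F_l$ are functions of the covariates with $\|F_l\|\lesssim1$. We may work on the event $\|F\|\le1/2$.

Let $\widehat M$ map a vector to its residual from the $(\mathbb I+F)$-weighted regression on $\mathbf Z$. Then $M\widehat M=M$ and $P(\mathbb I+F)\widehat M=0$. It follows that $\widehat M=M-PF\widehat M$, and so $\|\widehat M-M\|=O_P(n^{-1/2})$. With the estimated weights, the formulas (2) hold with $M$ replaced throughout, including in $H$, by

$$(\mathbb I+F)\widehat M=M(\mathbb I+F)\widehat M=M+MFM+O_P(n^{-1}).$$

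This changes $H$ and $\mathbf X^tM\Omega M\mathbf X$ by $O_P(\sqrt n)=o_P(n)$. It changes the left side of (A.7) by

$$(M\mathbf X)^tFM(\mathbf e+\boldsymbol\delta)+O_P(1)=\mathbf U^tF\mathbf e+o_P(\sqrt n).$$

The equality uses (A.6), $|\boldsymbol\delta|^2=o(n)$ and $E|P\mathbf e|^2=E\,\mathrm{tr}(P\Omega)\lesssim K_n=o(n)$. Finally, $E|\mathbf U^tF_l\mathbf e|^2\lesssim n$, so $\mathbf U^tF\mathbf e=O_P(1)$. Thus (A.7) and the rest of Appendix A.2 remain valid. ∎

### A.4 Proof of Proposition 2

We tilt the true law by a truncated score, a standard construction (Bickel *et al.*, 1993). We then correct the mean by a rare large shift, in the manner of Bahadur & Savage (1956). Write $E_i$ for expectation given $(X_i,T_i)$ under the true law. Constants may depend on $b$.

By (L), there are $\epsilon_n\to0$ such that (L) holds with $\epsilon_n$ in place of $\epsilon$. Put

$$s_i=\xi_i1(|\xi_i|\le\epsilon_n\sqrt n)-E_i\{\xi_i1(|\xi_i|\le\epsilon_n\sqrt n)\}.$$

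Then $|s_i|\le2\epsilon_n\sqrt n$ and $\sum_iE|\xi_i-s_i|^2=o(n)$. For large $n$, let $P_{n,b}$ have density $\prod_i(1+b^ts_i/\sqrt n)$ with respect to the true law. This preserves the independence of the clusters and the distribution of the covariates.

The variable $n^{-1}\sum_i(b^ts_i)^2$ has mean tending to $b^tI_\Sigma b$ and variance $O(\epsilon_n^2)$. Expanding the logarithm therefore gives

$$\log\frac{dP_{n,b}}{dP_{n,0}}=b^tS_n-\tfrac12b^tI_\Sigma b+o_P(1),\qquad S_n=\frac1{\sqrt n}\sum_i\xi_i\to\mathrm{Normal}(0,I_\Sigma). \tag{A.8}$$

Because $E_i(e_i\xi_i^t)=U_i$, the conditional mean of $e_i$ under $P_{n,b}$ is $U_ib/\sqrt n-d_i$, where $d_i=E_i\{e_i(\xi_i-s_i)^t\}b/\sqrt n$. By the Cauchy–Schwarz inequality,

$$|d_i|^2\lesssim n^{-1}E_i|\xi_i-s_i|^2\lesssim n^{-1}.$$

To obtain $Q_{n,b}$, draw from $P_{n,b}$ and, independently for each cluster with $d_i\ne0$, add $d_i/|d_i|^2$ to $Y_i$ with probability $|d_i|^2$. The conditional variances remain bounded, and the conditional mean of $Y_i$ becomes exactly

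$$X_i(\beta_0+b/\sqrt n)+(\theta_0-b^t\varphi^*/\sqrt n)(T_i).$$

The total variation distance between $Q_{n,b}$ and $P_{n,b}$ is at most $\sum_iE|d_i|^2\to0$, so the two sequences give the same limit laws.

We now use two classical consequences of an expansion of the form (A.8) with $I_\Sigma$ nonsingular (van der Vaart & Wellner, 1996, Chapters 3.10 and 3.11). Hájek's convolution theorem states that a limit law of $\sqrt n(\widetilde\beta-\beta_0)-b$ under $P_{n,b}$ that is the same for all $b$ has $\mathrm{Normal}(0,I_\Sigma^{-1})$ as a convolution factor. This is the first assertion.

Le Cam's lemmas state that $P_{n,b}$ is contiguous to $P_{n,0}$ and that $S_n\to\mathrm{Normal}(I_\Sigma b,I_\Sigma)$ under $P_{n,b}$. By (4), $\sqrt n(\widehat\beta_\Sigma-\beta_0)-b\to\mathrm{Normal}(0,I_\Sigma^{-1})$ under $P_{n,b}$ for every $b$. This is the second assertion. ∎
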